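# Learning Reduces to Planning for Networks of Reusable Resources with Unknown Price-Dependent Usage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices a network of reusable resources, and customers who cannot be served at once are lost. The probability of a sale and the distribution of the usage time depend on the offer in an unknown way, and a usage time is seen only when it ends. Requests follow an arbitrary, possibly nonstationary, process. We show that learning in this system reduces to planning with known distributions. By withholding units for times computed from sequential ranks, the firm makes the unknown system reproduce a known one exactly, outside an event of small probability. With an optimal planner, the regret against the best history-dependent clairvoyant policy has leading term $\tilde O(L\sqrt{PN})$, for $P$ offers, bundles of at most $L$ units, and $N$ expected sales. This term has no further dependence on the capacities or the number of resources, and no mixing time enters. For bounded $L$ it is minimax optimal up to logarithms. Any approximate or competitive planner can be used instead, as a black box, and keeps its ratio up to an additive square-root loss. We also treat unknown renewal arrivals.

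**Keywords:** learning • dynamic pricing • reusable resources • loss networks • sequential ranks • black-box reduction

## 1. Introduction

A firm that rents out servers, vehicles, or rooms should price according to what is free now and what is about to come back. Unless usage times are exponential, the latter depends on how long each current customer has stayed. If usage times respond to price, it also depends on the price that each customer accepted. The optimal policy is therefore a function of a high-dimensional continuous state, and of entire distributions that the firm rarely knows.

Jia et al. (2022a) asked whether such a system can nevertheless be learned as cheaply as a multiarmed bandit. They studied one resource with price-dependent exponential service. When customers wait indefinitely and only stable prices are allowed, a fixed price is nearly optimal, and their problem becomes a bandit problem. Once congestion turns customers away, a fixed price can lose a constant fraction of revenue, and their guarantee for that case is relative to the best fixed price only. They left open multiple resources, general distributions, and nonstationary demand.

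We prove that the bandit rate is attainable against the fully dynamic optimum when blocked customers are lost. The result holds for networks, general usage times, and nonstationary requests simultaneously.

### 1.1. Brief Problem Statement

At each request the firm makes one of $P$ offers or declines to quote. An offer consists of a bundle of free units and a price per unit of time. The customer either refuses it or holds the bundle for a random time. The firm knows neither the acceptance probabilities nor the usage distributions. It competes with the best policy that knows both and may use the entire observed history.

### 1.2. Main Results and Contributions

Our algorithm, batch rank emulation (BRE), calls a planner designed for known distributions. Let $C$ be the total capacity and $T$ the time horizon, and suppose for now that usage times have exponential tails.

a. *Exact emulation.* BRE lengthens usage times so that the planner sees independent draws from distributions that BRE itself specified (Propositions 1–3). This requires no knowledge of the true distributions, and it works while earlier customers are still in service. The planner therefore needs no robustness to estimation error.

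b. *Minimax regret against the dynamic optimum.* With an optimal planner, the regret is $\tilde O(L\sqrt{PN}+LPC)$ (Theorem 1). The worst-case regret of every policy is $\Omega(\sqrt{PN}+C)$ (Proposition 6). The key step shows that a small reward bonus compensates for the lengthened usage times on every request sequence (Proposition 4).

c. *A black-box reduction.* Any $\gamma$-approximate planner yields a learning policy that earns $\gamma$ times the optimum, less the preceding bound and $\tilde O(C\sqrt{LPT})$ (Theorem 2). The computational overhead is polynomial. With a competitive planner, the requests may be chosen by an oblivious adversary.

### 1.3. Literature Review

**1.3.1. Revenue Management with Reusable Resources.** With known distributions, approximation guarantees were obtained by Levi and Radovanović (2010), Rusmevichientong et al. (2020), Baek and Ma (2022), Besbes et al. (2022), and Balseiro et al. (2025). Gong et al. (2022) studied adversarial requests. On the learning side, Jia et al. (2022b) extended the batched approach to networks with exponential service. Zhang and Cheung (2022) allow general usage times and an unknown customer mix. Their guarantee is a ratio that tends to one as capacity grows, which leaves a loss linear in the horizon at fixed capacity.

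**1.3.2. Learning to Control Queues.** Anselmi et al. (2022), Weber et al. (2024), and Chen et al. (2026) learn state-dependent policies by exploiting birth–death structure. Chen et al. (2023) allow general service in a single-server queue and learn a static decision. We know of no earlier square-root bound against the history-dependent optimum of a loss network with unknown general usage times.

**1.3.3. Learning Monotone Stochastic Problems.** The closest earlier reduction is that of Agarwal et al. (2024), who run an approximation algorithm on an optimistically shifted empirical distribution. Their bounds depend on the support size or on the number of thresholds used by the policy. Zhuo and Nagarajan (2026) and Harada et al. (2026) continue this line, which concerns repeated independent plays of one problem. Our shifted empirical distribution is a variant of those in Guo et al. (2019, 2021).

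**1.3.4. Ranks and Simulation.** Independence of sequential ranks is classical (Rényi 1962), and the smoothed ranks below are conformal p-values (Vovk et al. 2005). Hartline and Taggart (2019) use ranks to replace bids by known surrogate values. Following a simulated policy whenever capacity permits is related to the chasing argument of Emek et al. (2020). Our contribution is to make rank substitution work in real time under censoring and to bound its cost to the dynamic optimum.

### 1.4. Structure of This Paper

Section 2 gives the model, Section 3 the algorithm, and Section 4 its analysis. Section 5 treats unknown renewal arrivals, and Section 6 concludes. Complete proofs are in the appendices. Throughout, $K$ denotes an absolute constant that may change from line to line.

## 2. Problem Formulation

Resource $i$ has $c_i$ units, and $C=\sum_i c_i$. All units are initially free. Each offer $p\in\mathcal P$, where $|\mathcal P|=P$, has a price $f_p\in[0,1]$ and a bundle $A_p$. The bundle is a nonnegative integer vector with $1\le\|A_p\|_1\le L$.

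There are $n$ requests $\omega_t=(a_t,\mathcal P_t)$. Here $0\le a_1\le\dots\le a_n\le T$ are their times, and $\mathcal P_t\subseteq\mathcal P$ is the set of offers that suit request $t$. The sequence $\omega$ is exogenous and has an arbitrary joint law. Customer types are represented by the sets $\mathcal P_t$, and empty sets allow for a random number of requests. We allow $T=\infty$ except in Theorem 2.

At request $t$, the firm chooses an offer $p\in\mathcal P_t$ whose bundle is free, or chooses none. The customer draws an independent copy $D$ of a variable $D_p\ge0$, holds the bundle during $[a_t,a_t+D)$, and pays $f_pD$. The value $D=0$ means refusal. A policy may use the requests so far, its past actions, past departure times, and private randomness.

Write $G_p(x)=\mathbb P(D_p>x)$ and $q_p=G_p(0)$. Let $S_p$ be distributed as $D_p$ given $D_p>0$. The functions $G_p$ are unknown.

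**Assumption 1.** *We have $n\ge\max\{P,3\}$. For a known $h\ge1$, every offer with $q_p>0$ satisfies*

1. $\mathbb E[S_p^2]\le\mathbb E[S_p]$;
2. $\mathbb E[S_p]\ge1/h$ *and* $\mathbb P(S_p>h)\le n^{-2}$.

Part 1 takes a known bound on $\mathbb E[S_p^2]/\mathbb E[S_p]$ as the unit of time. For fixed distributions, part 2 holds with $h=O(\log n)$ under exponential tails, and with $h=O(n^{2/\alpha})$ under a finite moment of order $\alpha$. We assume no density, monotonicity in price, or bound on the load.

Jensen's inequality and $(x-1)^+\le x^2/4$ give

$$\mathbb E D_p^2\le\mathbb E D_p\le q_p,\qquad \mathbb E\min\{D_p,1\}\ge\tfrac34\,\mathbb E D_p\ge\frac{3q_p}{4h}.\tag{1}$$

The usual discretization of the loss system in Jia et al. (2022a) has one resource, requests on a grid of width $\Delta$, and $q_p=\lambda_p\Delta$. The unknown arrival rates $\lambda_p$ are then part of $G_p$, and the request sequence is deterministic. Refining the grid affects our bounds only through $\log n$ and $h$.

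### 2.1. Regret and Planners

**Definition 1.** Let $J^\pi$ be the expected revenue of policy $\pi$. Let $J^*$ be its supremum over policies that know all $G_p$ and the law of $\omega$. The regret of $\pi$ is $J^*-J^\pi$.

Let $N$ be the supremum over policies of the expected number of sales. Clearly $N\le n\max_pq_p$. The values $\min\{D,1\}$ of all customers sum to at most $C(T+1)$, so (1) also gives $N\le 4C(T+1)/(3\min_p\mathbb E S_p)$.

A *known instance* specifies, for each offer, a finitely supported usage time $\tilde D_p\in[0,h]$ and a reward $\tilde r_p$ earned whenever the offer is made. This is a problem of the same kind, with price $\tilde r_p/\mathbb E\tilde D_p$.

**Definition 2.** A *planner* receives a known instance, requests $\omega_1,\dots,\omega_s$, and a length $B\in(0,\infty]$. It returns a policy for the system that is empty at request $s$ and serves the requests $t\ge s$ with $a_t<a_s+B$. For $\gamma\in(0,1]$, the planner is *$\gamma$-approximate* if its expected reward given $\omega_1,\dots,\omega_s$ is always at least $\gamma$ times the best possible. It is *optimal* if $\gamma=1$.

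When the law of $\omega$ is known, backward induction gives an optimal planner. Outside the planner, BRE never uses this law.

## 3. Online Learning and Pricing Algorithm: BRE

### 3.1. Batch Rank Emulation

**3.1.1. Groups and Scores.** A *use* of an offer is an occasion on which it is made, whether accepted or not. Let $M=\lceil\log_2n\rceil$. The uses of each offer are assigned to $M$ groups on a fixed schedule. In phase $j=1,\dots,M$, groups $j,\dots,M$ are filled in turn until each has $2^j$ members. Group $j$ is then closed.

Let $m_j$ be the number of uses at the end of phase $j$, with $m_0=0$. Then $m_j\le M2^j$ and $m_M>n$. The *level* of an offer is the largest $j$ such that it has been used at least $m_j$ times.

Each use receives independent uniform variables $\xi,\zeta\in(0,1)$. Suppose it is the $k$th member of its group. Let $R$ be the number of earlier members whose pair $(D,\xi)$ is lexicographically larger than its own. Its *score* is

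$$U=(R+\zeta)/k.$$

**Proposition 1.** *The score of a customer is known when that customer leaves.*

*Proof.* Suppose the customer leaves after time $D$. Every earlier member of the group started no later. Such a member has either left, revealing its usage time, or is still present, in which case its usage time exceeds $D$. This determines $R$. ∎

**3.1.2. The Known Instance.** Consider an offer at level $j$, and omit the index $p$. Let $\hat G$ be the empirical survival function of its group $j$, with $\hat G=0$ at level zero. Set $\delta=\min\{1,3\sqrt{2^{-j}\log n}\}$ and

$$\tilde G(x)=\min\Big\{1,\big(\sqrt{\hat G(x)}+2\delta\big)^2\Big\}\,\mathbf 1\{x<h\},\tag{2}$$

$$b=8L\delta\Big(\int_0^h\sqrt{\tilde G(x)}\,dx+2\sqrt{\tilde G(0)}\Big),\qquad \tilde r=f\int_0^h\tilde G(x)\,dx+b.\tag{3}$$

A use with score $U$ receives the *virtual usage time* $\tilde D=\inf\{x\ge0:\tilde G(x)\le U\}$. Thus $\tilde D>x$ exactly when $U<\tilde G(x)$. The instance is pessimistic about usage times and optimistic about rewards.

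**Algorithm 1 (BRE).** The inputs are $n$, $h$, $B$, and a planner. Start with $s=1$.

1. Build the instance (2)–(3) from the current levels. Begin a batch by starting the planner at request $s$.
2. At each request $t\ge s$ with $a_t<a_s+B$, make the offer that the planner chooses, if any.
3. When the customer of request $t$ leaves, compute $\tilde D$. Withhold the bundle until $a_t+\tilde D$, and report that time to the planner as the departure. A refusal counts as leaving immediately.
4. End the batch at time $a_s+B$, or as soon as some offer completes a phase. In the latter case, call the batch *interrupted*.
5. Make no offers for $h$ time units. Let $s$ be the next request and return to step 1.

As a safeguard, BRE stops making offers for good if it discovers a customer with $D>\tilde D$ or $D>h$. It is therefore always feasible.

**3.1.3. The Ideal Run.** For the analysis, draw the triples $(D,\xi,\zeta)$ for all potential uses of each offer in advance. The *ideal run* omits the safeguard and is supplied with every $\tilde D$ and $\hat G$ when needed, even if the real customers have not left. It need not be implementable.

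**Proposition 2 (Exact Emulation).** *In the ideal run, each score is uniform conditional on the whole request sequence, the planner's random seeds, the instances built so far, and all earlier scores. Hence, given the past, each batch is distributed exactly as a run of the planner on its known instance, stopped as in step 4.*

Call an instance *accurate* if every offer satisfies

$$G(x)\le\tilde G(x)\quad\text{and}\quad\sqrt{\tilde G(x)}\le\sqrt{G(x)}+3\delta\qquad(0\le x<h).\tag{4}$$

**Proposition 3.** *There is an event $\mathcal E$ of probability at least $1-3/n$ on which all instances are accurate and BRE coincides with the ideal run.*

### 3.2. Comparison with Existing Approaches

**3.2.1. Batched Bandits.** Jia et al. (2022a) keep one price throughout a batch and wait for steady state. BRE keeps one known instance throughout a batch, while prices respond to the state. No steady state is needed, and none may exist.

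**3.2.2. Optimistic Plug-In Methods.** These methods, including UCRL2 (Jaksch et al. 2010), run a policy for an estimated model on the real dynamics. They must then bound the effect of the mismatch on that policy. An empirical distribution is at total variation distance one from a continuous one, and a black-box policy may behave arbitrarily on observations that its model excludes. BRE removes the mismatch before the planner sees it.

The groups are needed because a score is independent of earlier scores, but not of earlier usage times in its own group. BRE therefore estimates only from closed groups and hides the real departures from the planner.

## 4. Performance Analysis of BRE

### 4.1. Comparing the Known Instance with the True System

Fix any policy $\pi$ for the true system, and put $r_p=f_p\mathbb E\min\{D_p,h\}$. Let $w_t(\omega)\in[0,1]$ be the expectation, given $\omega$, of $r_p$ for the offer that $\pi$ makes at request $t$. Making no offer counts as zero.

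By Cauchy–Schwarz, $\mathbb E(D_p-h)^+\le1/n$. Also, at most $C$ customers are present at any time. Consequently, for every $\omega$ and every time interval $I$,

$$\mathbb E\sum_tw_t\ge J^\pi-1,\qquad\sum_{t:\,a_t\in I}w_t(\omega)\le C(|I|+h).\tag{5}$$

**Proposition 4 (The Bonus Pays for the Longer Usage Times).** *For every accurate instance and every $s$, there is a policy for that instance, starting empty at request $s$, whose expected rewards $\tilde w_t(\omega)$ given $\omega$ satisfy*

$$\sum_{s\le t<\tau}\tilde w_t(\omega)\ge\sum_{s\le t<\tau}w_t(\omega)\qquad\text{for all }\omega\text{ and all }\tau\in\{s,\dots,n+1\}.$$

*Proof Sketch.* The policy simulates $\pi$ and copies its offers when capacity permits. Cutting each virtual usage time at an independent deadline makes it stochastically shorter than a true one, so the simulation can be driven in real time. An offer fails to be copied only because some customer has passed its deadline. Each such customer displaces at most $L$ others at a time, and the bonus pays for them. See Appendix B. ∎

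Batches end at random times, so we also need the following property.

**Proposition 5 (An Optimal Planner Can Be Interrupted).** *Let $B=\infty$ and let the planner be optimal. Suppose a batch of the ideal run starts with an accurate instance. Conditional on the history at its start, its expected reward is at least*

$$\mathbb E\sum_{t\in\mathrm{batch}}w_t-160LCh.$$

Here and below, the history of the ideal run consists of the requests, offers, scores, and instances so far.

### 4.2. Performance with an Optimal Planner

Define

$$\Gamma=L\sqrt{PN\log(2h)}\,\log n+LPh\,(C+\log^2n)\log n.$$

**Theorem 1.** *Under Assumption 1, BRE with $B=\infty$ and an optimal planner satisfies*

$$J^*-J^{\mathrm{BRE}}\le K\Gamma$$

*for every network and every request law. It calls the planner at most $P\lceil\log_2n\rceil$ times.*

*Proof Sketch.* By Proposition 5 and (5), the virtual reward falls short of $J^*$ by $O(LCh)$ per batch. The real expected revenue of a use falls short of its virtual reward by at most $2b$. The bonuses sum as in a bandit analysis. See Appendix C. ∎

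For one resource with $c$ units and exponential service rates in a fixed range, the bound is $\tilde O(\sqrt{PcT}+Pc)$. For a fixed network and fixed distributions with a finite moment of some order above four, the second term of $\Gamma$ is $o(\sqrt n)$.

**Proposition 6 (Lower Bound).** *There is an absolute $\kappa>0$ with the following property. Take one resource with $c$ units, any $P\ge2$ prices in $[1/2,1]$, and $n\ge\max\{P,c,3\}$ requests with $a_t=(t-1)/c$ and $\mathcal P_t=\mathcal P$. Every learning policy has regret at least $\kappa(\sqrt{Pn}+c)$ on some instance satisfying Assumption 1 with $h=4$.*

Since $N\le n$, the leading term in Theorem 1 is optimal up to logarithms when $L$ is bounded. A term linear in capacity is also necessary. We do not know whether its factor $P$ is.

### 4.3. Performance with an Arbitrary Planner

Optimal planning can be computationally prohibitive. The next theorem uses nothing about the planner beyond Definition 2.

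**Theorem 2.** *Under Assumption 1, with $0<T<\infty$, BRE with $B=\sqrt{hT/(LPM)}$ and any $\gamma$-approximate planner satisfies*

$$J^{\mathrm{BRE}}\ge\gamma J^*-K\Gamma-KC\sqrt{LPhT\log n}.$$

*Proof Sketch.* The planner's guarantee and Proposition 4 apply to every window of length $B$. At most $PM$ windows are interrupted, each at a cost $O(LC(B+h))$. Each pause costs $O(Ch)$. The choice of $B$ balances these losses. See Appendix C. ∎

Apart from the planner, BRE only sorts observations and evaluates (2)–(3). Suppose the planner does not know the requests, but is $\gamma$-competitive on every fixed sequence against policies that know the sequence. Applying Theorem 2 to each point-mass request law gives the same ratio, up to the stated additive loss, with no knowledge of the requests or of any $G_p$.

## 5. Extension to Unknown Renewal Arrivals

Let $\mathcal P_t=\mathcal P$, and let the gaps $X_t=a_t-a_{t-1}$, with $a_0=0$, be independent and identically distributed (i.i.d.) with mean $1/\Lambda$. The horizon is $n$ requests.

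**Assumption 2.** *For some $v\ge1$, $\mathbb E\exp(\Lambda X_1/v)\le2$.*

**Theorem 3.** *Under Assumptions 1 and 2, there is a policy that knows neither the gap distribution nor any $G_p$ and has regret*

$$\tilde O\big((L\sqrt P+v^2)\sqrt n+(LPC+\Lambda)h\big),$$

*where $\tilde O$ hides only absolute constants and powers of $\log n$ and $\log(2h)$.*

*Proof Sketch.* Scores convert the real gaps into slightly shorter gaps with a known law. These define a slow clock on which BRE can run. Under the shorter gaps, a policy can reproduce the true arrival law by skipping $\tilde O(v^2\sqrt n)$ requests in expectation. See Appendix D. ∎

## 6. Conclusion

In a loss network with bounded bundles, learning the optimal dynamic policy has the same leading regret as learning a $P$-armed bandit, up to logarithms. More generally, every planning guarantee in the sense of Definition 2 becomes a learning guarantee.

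The results require that the firm can decline to quote, and they keep each $G_p$ fixed over time. They do not cover customers who wait and renege, or who choose from an assortment. Usage times with only a second moment also remain open, because the cutoff $h$ is then too large for our bounds to be useful.

## Appendix A. Proofs of Section 3.1

For a use with survival function $G$ and pair $(D,\xi)$, put

$$V=G(D)+(1-\xi)\big(G(D-)-G(D)\big),\qquad G(0-)=1.$$

By the distributional transform (Rüschendorf 2009), $V$ is uniform and, almost surely,

$$D>x\iff V<G(x)\qquad\text{for all }x\ge0.\tag{A.1}$$

Within a group, larger pairs almost surely have smaller values of $V$.

**Proof of Proposition 2.** All orderings of the first $k$ values of $V$ in a group are equally likely. The map from orderings to $(R_1,\dots,R_k)\in\prod_{l\le k}\{0,\dots,l-1\}$ is a bijection. Hence the ranks are independent and uniform, and the scores of a group are i.i.d. uniform.

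For each offer, list its scores in order of use. Insert the empirical function of group $j$ immediately after score $m_j$. Every score precedes the empirical function of its own group, and different groups are independent. Each score is therefore uniform and independent of all earlier entries in its list. The lists are independent of one another, of $\omega$, and of the seeds.

The ideal run is a function of $\omega$, the seeds, and the lists, and it reads each list in order. Consider the event that before request $t$ it has used each offer $p'$ exactly $i_{p'}$ times and now chooses $p$. This event, and the history on it, are determined by $\omega$, the seeds, and the entries preceding score $i_{p'}+1$ in each list. Score $i_p+1$ of list $p$ is independent of all these variables. Finally, a uniform score gives $\mathbb P(\tilde D>x)=\tilde G(x)$. ∎

**Lemma A.1.** *Let $H_k$ be the empirical distribution function of $k\le n$ independent uniform variables. With probability at least $1-2n^{-3}$,*

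$$\big|\sqrt{H_k(u)}-\sqrt u\big|\le3\sqrt{\log n/k}\qquad\text{for all }u\in[0,1],$$

*and the same holds for $H_k(u-)$.*

*Proof.* The Bernoulli relative entropy satisfies $\mathrm{kl}(u',u)\ge(\sqrt{u'}-\sqrt u)^2$. By the Chernoff bound, at a fixed $u$ the deviation exceeds $2\sqrt{\log n/k}$ with probability at most $2n^{-4}$. Take a union bound over $u=1/k,\dots,1$. Square roots of adjacent points of $\{0,1/k,\dots,1\}$ differ by at most $k^{-1/2}$, so monotonicity gives the bound for all $u$. Taking left limits completes the proof. ∎

**Proof of Proposition 3.** Apply Lemma A.1 to each initial segment of a group that occurs among the first $n$ uses of an offer. There are at most $Pn\le n^2$ segments. Let $\mathcal E$ be the event that all these bounds hold and no customer served by BRE has $D>h$. Its complement has probability at most $2/n+1/n$.

Work on $\mathcal E$ and consider an offer at level $j$. If $\delta=1$, then $\tilde D=h$ and (4) is immediate. Otherwise, (A.1) gives $\hat G(x)=H_{2^j}(G(x)-)$, so $|\sqrt{\hat G}-\sqrt G|\le\delta$. Hence

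$$\min\{1,\sqrt G+\delta\}\le\sqrt{\tilde G}\le\sqrt G+3\delta\quad\text{on }[0,h),$$

which implies (4).

A use at this level is the $k$th member of its group for some $k>2^j$. Its score lies between $H_k(V-)$ and $H_k(V)$, so $\sqrt U\le\sqrt V+\delta$. If $x<\min\{D,h\}$, then $V<G(x)$. Together with $U<1$, this gives $U<\tilde G(x)$. Thus $\tilde D\ge\min\{D,h\}$.

By induction over requests and Proposition 1, BRE computes each virtual usage time before it is needed. All customers leave by the end of the next pause, and the safeguard is never triggered. The two runs coincide. ∎

## Appendix B. Proofs of Section 4.1

**Lemma B.1.** *Every instance built by (2)–(3) has $\tilde r\le25Lh$. In an accurate instance, every offer satisfies*

1. $\tilde G-G\le6\delta\sqrt{\tilde G}$ *on* $[0,h)$;
2. $r+b\le\tilde r\le r+2b$;
3. $\tilde r\le80L\,\mathbb E\tilde D$;
4. $b\le KL\big(\delta\sqrt{q\log(2h)}+\delta^2h\big)$.

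*Proof.* The first claim follows from $\tilde r\le h+8L(h+2)$. For part 1, factor the difference of squares and use (4). Integrating gives $0\le\int_0^h(\tilde G-G)\le b$, which is part 2.

On $[0,h)$ we have $\sqrt{\tilde G}\ge\delta$. Hence $\delta\int_0^h\sqrt{\tilde G}\le\mathbb E\tilde D$ and $\delta^2h\le\mathbb E\tilde D$. By (1) and (4), also $3q/(4h)\le\mathbb E\tilde D$. Multiplying the last two inequalities gives $\delta\sqrt q\le(2/\sqrt3)\,\mathbb E\tilde D$. Therefore

$$\delta\sqrt{\tilde G(0)}\le\delta\sqrt q+3\delta^2\le4.2\,\mathbb E\tilde D,$$

and part 3 follows from (3). Finally, Cauchy–Schwarz and (1) give

$$\Big(\int_0^h\sqrt G\Big)^2\le\log(1+h)\int_0^\infty(1+x)G(x)\,dx\le\tfrac32\,q\log(2h).$$

Substituting this and (4) in (3) proves part 4. ∎

**Proof of Proposition 4.**

*Step 1: Deadlines.* For each offer, let $Y\ge0$ be independent of $\tilde D$, with

$$\mathbb P(Y\le x)=\min\big\{1,6\delta/\sqrt{\tilde G(x)}\big\}.$$

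The right side is interpreted as one for $x\ge h$. It is nondecreasing and right-continuous. By Lemma B.1,

$$\mathbb P(\min\{\tilde D,Y\}>x)=\big(\tilde G(x)-6\delta\sqrt{\tilde G(x)}\big)^+\le G(x).$$

Using the quantile coupling, we can therefore generate, from $\min\{\tilde D,Y\}$ and private randomness, a variable $D\ge\min\{\tilde D,Y\}$ with survival function $G$. Moreover,

$$\mathbb E(\tilde D-Y)^+\le6\delta\int_0^h\sqrt{\tilde G},\qquad\mathbb P(Y<\tilde D)\le12\delta\sqrt{\tilde G(0)}.\tag{B.1}$$

The first bound follows by integrating $\mathbb P(Y\le x)\tilde G(x)$. For the second, represent $\tilde D$ by a uniform $U$. Since $\tilde G(x)>U$ for all $x<\tilde D$, we have $\mathbb P(Y<\tilde D\mid U)\le6\delta U^{-1/2}\mathbf 1\{U<\tilde G(0)\}$. Now integrate over $U$.

*Step 2: The policy.* The policy operates in the known instance and privately simulates $\pi$ on the same requests. Before request $s$, it draws the simulated usage times itself. From $s$ on, it treats each offer of $\pi$ as follows.

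- If the bundle is free in the known instance, it *copies* the offer and generates the simulated usage time $D$ as in Step 1.
- Otherwise it *drops* the offer and draws $D$ privately from the true law.

For a copied offer, $D$ is determined at age $\min\{\tilde D,Y\}\le D$, so the simulation never needs future information. In both cases, $D$ has the true law conditional on $\omega$, the offer, and all variables attached to earlier requests. The simulation thus has the law of $\pi$.

*Step 3: Charging dropped offers.* Call a copied customer $u$, and each unit it holds, *late* during $[a_u+D_u,a_u+\tilde D_u)$. This interval is nonempty only if $Y_u<\tilde D_u$, and its length is at most $(\tilde D_u-Y_u)^+$.

Suppose an offer is dropped. Some resource $i$ in its bundle then has more units occupied in the known instance than in the simulation. Copied customers present in both systems contribute equally to the two counts. The number of late units of $i$ therefore exceeds the number of earlier dropped customers still using $i$ in the simulation.

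Inductively, we can assign each dropped customer to a late unit of a resource in its bundle, chosen so that all customers previously assigned to that unit have left the simulation. A unit is regarded as new each time it becomes late.

The customers assigned to one late unit have disjoint usage intervals, all beginning within its late interval. If that interval has length $\ell$, their values of $\min\{D,1\}$ sum to at most $\ell+1$. Each dropped customer is charged to an earlier copied customer. With all sums over requests in $[s,\tau)$, we obtain

$$\sum_{\rm dropped}\min\{D_t,1\}\le L\sum_{\rm copied}\big((\tilde D_u-Y_u)^++\mathbf 1\{Y_u<\tilde D_u\}\big).$$

Fix $\omega$ and take expectations. Whether an offer is copied is decided before its own variables are drawn. By (1), (B.1), and (3),

$$\mathbb E\sum_{\rm dropped}r\le\tfrac43\,\mathbb E\sum_{\rm dropped}\min\{D_t,1\}\le\mathbb E\sum_{\rm copied}b.$$

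Since $\tilde r\ge r+b$, the expected reward of the policy is at least $\mathbb E\sum_{\rm copied}r+\mathbb E\sum_{\rm dropped}r=\sum_{s\le t<\tau}w_t(\omega)$. ∎

**Proof of Proposition 5.** Condition on the history at the starting request $s$. Let $\Phi_t$ be the optimal expected reward in the present instance from request $t$ on, starting empty and given $\omega_1,\dots,\omega_t$. Set $\Phi_{n+1}=0$. Let the batch consist of the requests in $[s,\tau)$.

Continue the planner's run beyond the batch with fresh virtual usage times. By Proposition 2, the whole run earns $\Phi_s$ in expectation. The part from $\tau$ on earns at most $\mathbb E\Phi_\tau$, because a policy starting empty could imitate it. The batch therefore earns at least $\Phi_s-\mathbb E\Phi_\tau$.

To bound $\Phi_s$ from below, consider a competing policy. It privately simulates a copy of the planner's run on the observed requests. This produces an index $\tau'$ such that $(\omega,\tau')$ and $(\omega,\tau)$ have the same law.

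Before $\tau'$, the competitor follows the policy of Proposition 4, with randomness independent of the private copy. It earns at least $\mathbb E\sum_{s\le t<\tau}w_t$ there.

From $\tau'$ on, it follows the optimal empty-start policy, except that it only simulates the offers made before time $a_{\tau'}+h$. This is feasible because all earlier customers have left by then. The virtual usage times of the omitted offers sum to at most $2Ch$. By Lemma B.1(3), their expected reward is at most $160LCh$. Hence

$$\Phi_s\ge\mathbb E\sum_{s\le t<\tau}w_t+\mathbb E\Phi_\tau-160LCh,$$

which proves the claim. ∎

## Appendix C. Proofs of Sections 4.2 and 4.3

Let $\tilde J$ be the expected total virtual reward of the ideal run.

**Lemma C.1.** *For every planner and every $B$, $J^{\rm BRE}\ge\tilde J-K\Gamma$.*

*Proof.* BRE is an admissible policy, so its expected revenue is at least the expected sum of $r_p$ over its offers. Proposition 3 and Lemma B.1 give

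$$J^{\rm BRE}\ge\tilde J-75Lh-2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\rm uses}b\Big].$$

If the $i$th use of an offer occurs at level $j$, then $i\le m_{j+1}\le M2^{j+1}$. Thus $\delta^2\le K\log^2n/i$. Let $n_p$ be the number of times BRE uses $p$. On $\mathcal E$, Lemma B.1(4) gives

$$\sum_{\rm uses}b\le KL\sum_p\Big(\sqrt{q_pn_p\log(2h)}\,\log n+h\log^3n\Big).$$

The quantity $\mathbb E\sum_pq_pn_p$ is the expected number of sales, which is at most $N$. Cauchy–Schwarz and Jensen's inequality give $\mathbb E\sum_p\sqrt{q_pn_p}\le\sqrt{PN}$. ∎

**Proof of Theorem 1.** At most $P(M-1)$ phases are completed, so there are at most $PM$ batches and at most $PM$ pauses. Accuracy is determined at the start of a batch. We can therefore sum Proposition 5 over the accurate batches and bound the rewards of the others below by zero.

Inaccurate batches occur only outside $\mathcal E$, so they account for at most $3$ of $\mathbb E\sum_tw_t$. By (5), each pause accounts for at most $2Ch$. Hence

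$$\tilde J\ge J^\pi-4-162LChPM.$$

Apply Lemma C.1 and take the supremum over $\pi$. ∎

**Proof of Theorem 2.** Consider a batch with an accurate instance, and condition on the history at its start. If it is interrupted, continue the planner to time $a_s+B$ with fresh virtual usage times.

By Propositions 2 and 4 and Definition 2, the full run earns at least $\gamma$ times the expected sum of $w_t$ over the window. This is at least $\gamma\,\mathbb E\sum_{t\in\rm batch}w_t$. The virtual usage times in the added part sum to at most $C(B+h)$. By Lemma B.1(3), the expected reward of that part is at most $80LC(B+h)$ times the probability of interruption.

There are at most $PM$ interruptions and at most $PM+T/B$ batches. Accounting for pauses and inaccurate batches as before,

$$\tilde J\ge\gamma J^\pi-4-80LC(B+h)PM-2Ch(PM+T/B).$$

Substitute $B$, apply Lemma C.1, and take the supremum over $\pi$. ∎

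**Proof of Proposition 6.** All usage times below are at most one, so capacity never binds.

First take $S_p=1/(2f_p)$ with unknown $q_p$. Each sale earns $1/2$, so this is a Bernoulli bandit with rewards scaled by $1/2$. For $n\ge P\ge2$, the minimax regret of a $P$-armed Bernoulli bandit is at least an absolute constant times $\sqrt{Pn}$ (Auer et al. 2002).

Next take $q_p=1$ and $S_p=1/(4f_p)$, and double the usage time of one of the first two offers, chosen uniformly at random. Nobody leaves before time $1/4$. Each of the first $\lceil c/4\rceil$ requests therefore contributes expected regret at least $1/8$, and later requests contribute nonnegative regret. The larger of the two bounds gives the claim. ∎

## Appendix D. Proofs of Section 5

Let $F$ be the survival function of the gaps. Let $J^*(F,k)$ be the optimum for $k$ requests. We use the inequality of Lorden (1970): for i.i.d. nonnegative variables distributed as $X$, the expected number needed for their sum to exceed $x$ is at most $x/\mathbb EX+\mathbb EX^2/(\mathbb EX)^2$. Assumption 2 gives $\Lambda^2\mathbb EX^2\le2v^2$ and $F(x)\le2e^{-\Lambda x/v}$.

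**Lemma D.1.** *If $\varepsilon\ge1/n$ and a survival function $\tilde F$ satisfies $F-3\varepsilon\le\tilde F\le F$, then*

$$J^*(\tilde F,k)\ge J^*(F,k)-Kv^2k\varepsilon\log n.$$

*Proof.* Put $\theta=\Lambda\int_0^\infty\min\{3\varepsilon,F(x)\}\,dx$. Splitting the integral at $v\log n/\Lambda$ gives $\theta\le5v\varepsilon\log n$. Each request is worth at most one, so the claim is immediate if $\theta>1/2$. Otherwise $3\varepsilon<1$, and a gap $\tilde X$ with survival function $\tilde F$ has mean at least $1/(2\Lambda)$.

In the $\tilde F$-system, simulate a policy for the $F$-system as follows. Represent the next observed gap $\tilde X$ by a uniform $U$, as in (A.1). Set $V=(U+3\varepsilon)\bmod1$, and let the simulated gap be $X=\inf\{x\ge0:F(x)\le V\}$.

If $U+3\varepsilon<1$, then $X\le\tilde X$, and we use the request that has just arrived. Otherwise, we skip requests until time at least $X$ has elapsed. The simulated gaps are i.i.d. with survival function $F$. The simulated clock advances no faster than the actual one, so usage times are known when needed and the simulated offers are feasible.

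By Lorden's inequality, the expected number of requests skipped per simulated gap is at most

$$\mathbb E\big[(2\Lambda X+8v^2)\mathbf 1\{V<3\varepsilon\}\big]=2\theta+24v^2\varepsilon.$$

Each skip pushes at most one simulated request beyond the horizon. ∎

**Proof of Theorem 3.** Ignore the first two requests. For $m=1,2,4,\dots$ with $2m<n$, form a stage from requests $2m+1,\dots,\min\{4m,n\}$. Let $k_m\le2m$ be its size. A policy starting empty can simulate any earlier customers, so $J^*\le2+\sum_mJ^*(F,k_m)$.

*The policy in one stage.* Let $\hat F$ be the empirical survival function of gaps $1,\dots,m$. Put $\varepsilon=6\sqrt{\log n/m}$ and $\tilde F=(\hat F-2\varepsilon)^+$. Skip all requests before time $a_{2m}+h$, and give the next request virtual time zero.

Form one group from gaps $m+1,\dots,2m$, followed by the gaps after that request. Score each new gap within this group, and advance the virtual clock by $\tilde X=\inf\{x\ge0:\tilde F(x)\le U\}$.

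On the virtual clock, run a fresh copy of BRE with $B=\infty$ and the optimal planner for $k_m$ requests with gap law $\tilde F$, padded to $n$ with empty requests. Report each departure when the customer's real usage time has elapsed on the virtual clock. Stop at the end of the stage. Stop for good if some $\tilde X>X$ or some usage time exceeds $h$.

*Analysis.* Extend the gap sequence beyond $n$ if necessary. The pause ends at a stopping time, so the members of the group are i.i.d. and independent of $\hat F$. Given $\hat F$, the virtual gaps are therefore i.i.d. with survival function $\tilde F$. By Theorem 1, an unstopped run on the virtual clock earns at least $J^*(\tilde F,k_m)-K\Gamma_m$, where $\Gamma_m$ is $\Gamma$ with $N$ replaced by $2m$.

By Lemma A.1, with probability at least $1-2/n$ we have $|\hat F-F|\le\varepsilon$ and $|U-V|\le\varepsilon$ for all new gaps observed in the stage. Then $F-3\varepsilon\le\tilde F\le(F-\varepsilon)^+$, so Lemma D.1 applies. Moreover, $\tilde X>x$ implies $V\le U+\varepsilon<F(x)$, so $\tilde X\le X$. The virtual clock is thus no faster than the real one, and the run can be implemented.

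Over all stages, the probability of a failure of these bounds or of a usage time above $h$ is $O(\log n/n)$. The total cost of such failures is $O(\log n)$. Stopping at the end of a stage loses at most one offer per request skipped in its initial pause. By Lorden's inequality, the expected number of these requests is at most $\Lambda h+2v^2$.

Apart from failures, each stage therefore has regret at most

$$K\big(\Gamma_m+v^2\sqrt m\log^{3/2}n+\Lambda h\big).$$

Summing over the $O(\log n)$ stages proves the theorem. ∎
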